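\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\YES}{\mathsf{YES}}
\newcommand{\NO}{\mathsf{NO}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calT}{\mathcal{T}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{{\bf Tight Hardness of Positive Semi-Definite Matrix Completion with Additive Error}}
\author{Claude}
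\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In positive semi-definite matrix completion, some entries of an $n \times n$ matrix are revealed, all of magnitude at most $1$, and one seeks a positive semi-definite matrix of small rank that matches each of them up to an additive error $\eps$. If the diagonal is revealed and an exact completion exists, then semi-definite programming followed by a random projection gives a solution of rank $O(\frac{\log n}{\eps^2})$.

We prove that this bound is optimal for efficient algorithms, even when there is an exact completion of rank $2$ and coherence $1$. For every fixed $\eps>0$ below an absolute constant $\eps_0$, reaching rank $c \cdot \frac{\log n}{\eps^2}$ is $\NP$-hard under randomized reductions, where $c>0$ is absolute. Under deterministic reductions, we obtain hardness for rank $c \cdot \frac{\log n}{\eps^2 \log(1/\eps)}$ whenever $2^{-(\log n)^{1/5}} \leq \eps \leq \eps_0$. Chawin and Haviv (2025) proved a gap of $d$ versus $\Theta(\frac{d}{\eps^2 \log(1/\eps)})$ for large constants $d$, and recent results on graph coloring give $3$ versus any constant. Our proofs combine low-error PCPs, a planar encoding of the quadratic code, and rank bounds that tolerate perturbations of small factorization norm.
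\end{abstract}

\section{Introduction}

A partial matrix is a real matrix in which some entries are replaced by the symbol $\perp$. Matrix completion is the task of choosing values for these entries so that the result has low rank. In the positive semi-definite version, the revealed entries prescribe inner products between unknown vectors, and the vectors are to be placed in as few dimensions as possible. Since data is rarely exact, it is natural to let every revealed entry change by a small additive error.

Convex programming recovers an incoherent low-rank matrix from sufficiently many randomly located entries, as shown by Cand\`es and Recht~\cite{CR09}. For arbitrarily located entries, it still gives a useful guarantee. Suppose that an $n \times n$ partial matrix has a revealed diagonal, values in $[-1,1]$, and a positive semi-definite completion. One can find a nearly exact completion by semi-definite programming and then apply the Johnson--Lindenstrauss lemma~\cite{JL84}. The outcome has error $\eps$ and rank $O(\frac{\log n}{\eps^2})$. This algorithm gains nothing from a promise that a completion of very low rank exists, and one may hope that such a promise allows a better one.

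Deciding whether there is an exact positive semi-definite completion of rank at most $d$ is $\NP$-hard for $d \geq 3$ by the work of Peeters~\cite{Peeters96}, and for $d=2$ by that of Eisenberg-Nagy, Laurent, and Varvitsiotis~\cite{ELV13}. Hardt, Meka, Raghavendra, and Weitz~\cite{HMRW14} obtained a rank gap of $d$ versus $2d$ that withstands an error polynomially small in $d$. Chawin and Haviv proved a gap exponential in $d$ without error~\cite{CH23}, and later a trade-off between the gap and the error~\cite{CH25}. Their main theorem gives a gap of $d$ versus $\Theta(\frac{d}{\eps^2 \log(1/\eps)})$ for every sufficiently large constant $d$ and every $\eps \in [2^{-O(d)},\frac17]$.

In 2026, Fei, Minzer, and Wang~\cite{FMW26} proved that coloring a $3$-colorable graph with any constant number of colors is $\NP$-hard (see also~\cite{OpenAI26}). Through the reductions of~\cite{HMRW14,CH25}, this gives a gap of $3$ versus any constant for every $\eps<\frac12$. Their bound can be made to grow with the input, but only at the rate of an iterated logarithm and under super-polynomial reductions~\cite[Remark~1.8]{FMW26}. Strong rank gaps are also known for subspaces of matrices over finite fields~\cite{GRT26}, where all constraints are exact. For a fixed error, the above $\NP$-hardness results concern constant ranks, whereas the algorithm needs rank of order $\log n$.

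\subsection{Our Contribution}

We close this gap for all sufficiently small fixed errors. Call a matrix $B$ an {\em $\eps$-completion} of a partial matrix $A$ if $B$ is positive semi-definite and $|A_{i,j}-B_{i,j}| \leq \eps$ whenever $A_{i,j} \neq \perp$. We study the following problem from~\cite{CH25}, in which we allow $d_2$ and $\eps$ to depend on the order $n$ of the matrix. The coherence $\mu(B) \geq 1$ is defined in Section~\ref{sec:linalg}.

\begin{definition}[The $(d_1,d_2,\eps)$-PSD-Completion Problem]
The input is a partial matrix $A \in ([-1,1] \cup \{\perp\})^{n \times n}$, and the task is to tell apart two cases.
\begin{itemize}
\item $\YES$: $A$ has a $0$-completion $B$ with $\rank(B) \leq d_1$ and $\mu(B)=1$.
\item $\NO$: Every $\eps$-completion of $A$ has rank at least $d_2$.
\end{itemize}
\end{definition}

Our first result uses a deterministic reduction.

\begin{theorem}\label{thm:det}
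There are absolute constants $c,\eps_0>0$ such that for every $\eps=\eps(n)$ satisfying $2^{-(\log n)^{1/5}} \leq \eps \leq \eps_0$, the
\[ \Big (2,~c \cdot \frac{\log n}{\eps^2 \log(1/\eps)},~\eps \Big)\mbox{-PSD-Completion} \]
problem is $\NP$-hard.
\end{theorem}

Compared with the main theorem of~\cite{CH25}, the large constant $d$ is replaced by $2$ in the $\YES$ case and by $\log n$ in the $\NO$ case. The value $2$ is the least possible, since the existence of a completion of rank $1$ can be decided in polynomial time. With a randomized reduction, we also remove the factor $\log(1/\eps)$.

\begin{theorem}\label{thm:rand}
There are absolute constants $c,\eps_0>0$ such that for every fixed $\eps \in (0,\eps_0]$, the
\[ \Big (2,~c \cdot \frac{\log n}{\eps^2},~\eps \Big)\mbox{-PSD-Completion} \]
problem is $\NP$-hard under randomized polynomial-time reductions that never err on $\YES$ instances. In particular, it has no polynomial-time algorithm unless $\NP = \mathsf{ZPP}$.
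\end{theorem}

In both theorems, the instances have ones on the whole diagonal, and their revealed values come from a fixed finite set of rationals. The algorithm described earlier therefore applies to them.

\begin{proposition}[Folklore]\label{prop:alg}
There is an absolute constant $c'$ such that for all fixed $d \geq 1$ and $\eps \in (0,1)$, the $(d,c' \cdot \frac{\log n}{\eps^2},\eps)$-PSD-Completion problem can be solved in polynomial time on instances whose diagonal is revealed.
\end{proposition}

Thus, on such instances, Theorem~\ref{thm:rand} is tight in both $n$ and $\eps$ up to an absolute constant. Two limitations should be noted. The constant $\eps_0$ that our proof provides is much smaller than $\frac17$, and for errors between $\eps_0$ and $\frac12$ we do not improve on the gap that follows from~\cite{FMW26}. In addition, the proof relies on positive semi-definiteness and does not address the variant with a bounded infinity norm studied in~\cite{HMRW14,CH25}.

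\subsection{Proof Technique}

The reductions of~\cite{CH25} encode graph coloring, and the resulting partial matrix has a completion whose rank is at most the chromatic number of the underlying graph. Reaching rank $\log n$ in this way would require hardness results for coloring far beyond those of~\cite{FMW26}. We start instead from the low-error PCP of Dinur, Fischer, Kindler, Raz, and Safra~\cite{DFKRS11}.

To a local constraint with a set $\Sigma$ of satisfying assignments, we attach a partial matrix indexed by certain functions from $\Sigma$ to the unit circle. An entry is revealed if the inner product of the two functions is the same at all points of $\Sigma$, so each point gives a completion of rank $2$. Conversely, we show that an $\eps$-completion determines a probability measure $\nu$ on $\Sigma$ such that the entry of two quadratic sign functions $f$ and $g$ is close to $\E_\nu[fg]$. The measure is read off from Fourier weights. This step builds on the quadratic code and its tensor test~\cite{ALMSS98} and on Fourier decoding in the style of H{\aa}stad~\cite{Hastad01}. Geometric gadgets that encode Boolean values by rotations appear in~\cite{HMRW14}.

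When the PCP is far from satisfiable, the measures of different constraints must disagree. We find a tuple of variables on which their average gives almost all of its mass to very light points. The argument is a product construction related to those of Verbitsky~\cite{Verbitsky96} and Feige~\cite{Feige98}. Under a measure with only light points, $n^{\Omega(1)}$ polynomials of degree $4$ give nearly orthogonal sign functions. The completion thus contains a submatrix of order $n^{\Omega(1)}$ that is close to the identity.

The meaning of ``close'' is the main difficulty. The entries of this submatrix are not revealed. The gadgets may shift them by about $\sqrt{\eps}$, and the heavy points may shift them by a constant independent of $\eps$. An entrywise estimate cannot, therefore, give the factor $1/\eps^2$. We show, however, that the error splits into a matrix with entries $O(\eps)$ and a matrix of inner products of short vectors. The latter has small factorization norm, so a random projection approximates it within a fraction of the rank that we aim to prove (cf.~\cite{LS09}). Alon's argument for perturbed identity matrices~\cite{Alon03} can be adapted to such errors, and this yields Theorem~\ref{thm:det}.

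For Theorem~\ref{thm:rand}, we add majorities of random sets of $\Theta(1/\eps^2)$ of the nearly orthogonal functions. They play the role of the normalized sums of basis vectors in the lower bound of Larsen and Nelson for dimension reduction~\cite{LN17}. We adapt the counting arguments of~\cite{LN17} and of Alon and Klartag~\cite{AK17} to the same kind of error.

\subsection{Outline}
Section~\ref{sec:prel} gathers our tools, including the two rank bounds. Section~\ref{sec:blocks} introduces the partial matrix of a single constraint and decodes its approximate completions. Section~\ref{sec:hard} presents the reductions and proves the results stated above.

\section{Preliminaries}\label{sec:prel}

Logarithms are in base $2$, and $[N]=\{1,\ldots,N\}$. Asymptotic notation hides absolute constants unless a subscript indicates a dependence. Vectors lie in finite-dimensional Euclidean spaces.

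\subsection{Linear Algebra}\label{sec:linalg}

Let $B$ be a symmetric $n \times n$ matrix of rank $d \geq 1$, and let $P$ be the orthogonal projection onto its column space. The {\em coherence} of $B$ is $\mu(B) = \frac{n}{d} \cdot \max_i \|Pe_i\|^2 = \frac{n}{d} \cdot \max_i P_{i,i}$.

We keep track of two kinds of error separately.

\begin{definition}\label{def:close}
For real matrices $M$ and $M'$ with the same index sets, write $M \approx_{\delta,\eta} M'$ if there are vectors $p_i$ and $q_j$ with $\|p_i\| \leq \delta$ and $\|q_j\| \leq 1$ such that
\[ |M_{i,j}-M'_{i,j}-\langle p_i,q_j \rangle| \leq \eta \quad \mbox{for all } i,j.\]
\end{definition}

\begin{claim}\label{claim:close}
The relation $\approx_{\delta,\eta}$ is symmetric, and it is preserved under deleting or repeating rows and columns and under convex combinations. Moreover:
\begin{enumerate}
\item If $M \approx_{\delta,\eta} M'$ and $M' \approx_{\delta',\eta'} M''$, then $M \approx_{\delta+\delta',\eta+\eta'} M''$.
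\item If $x_i,x'_i,y_j,y'_j$ have norm at most $2$, and $\|x_i-x'_i\| \leq \rho$ and $\|y_j-y'_j\| \leq \rho$ for all $i,j$, then $(\langle x_i,y_j \rangle) \approx_{4\rho,0} (\langle x'_i,y'_j \rangle)$.
\end{enumerate}
\end{claim}

\begin{proof}
Symmetry and the assertion on rows and columns are immediate. By rescaling, the norm conditions in Definition~\ref{def:close} may be replaced by $\|p_i\|,\|q_j\| \leq \sqrt{\delta}$. Concatenating vectors then proves the first item. For a convex combination, concatenate after multiplying by the square roots of the weights. The second item follows from the first and the identity $\langle x,y \rangle - \langle x',y' \rangle = \langle x-x',y \rangle + \langle x',y-y' \rangle$.
\end{proof}

\subsection{Nets}

Let $B_m(\rho)$ be the closed ball of radius $\rho$ around the origin of $\R^m$. We use two known covering bounds. The first is the usual volume bound. The second is the dual Sudakov inequality of Pajor and Tomczak-Jaegermann~\cite{PT86}, combined with the estimate $\E \max_{i \in [N]} |\langle \gamma,a_i \rangle| = O(\sqrt{\log N})$ for a standard Gaussian vector $\gamma$ and vectors $a_i$ of bounded norm.

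\begin{lemma}\label{lemma:nets}
Let $\rho,\theta>0$.
\begin{enumerate}
\item There is a set $\calN \subseteq B_m(\rho)$ of size at most $(2\rho/\theta+1)^m$ such that every point of $B_m(\rho)$ is within distance $\theta$ of $\calN$.
\item For $N \geq 2$ and $a_1,\ldots,a_N \in B_m(3)$, there is a set $\calN \subseteq \R^m$ of size at most $N^{O(\rho^2/\theta^2)}$ such that every $x \in B_m(\rho)$ has some $y \in \calN$ with $\max_i |\langle x-y,a_i \rangle| \leq \theta$.
\end{enumerate}
\end{lemma}

\subsection{Nearly Orthogonal Polynomials}

The next lemma combines a subcode of the dual BCH code with the leftover hash lemma~\cite{ILL89}. Linear hashing is used in a similar way in the study of random low-degree polynomials as extractors~\cite{AGMR24}.

\begin{lemma}\label{lemma:BCH}
Let $s \geq 16$ be a multiple of $4$. One can list in time $2^{O(s^4)}$ a multiplicative group $H$ of $2^{\Theta(s^4)}$ functions $\F_2^s \to \{\pm 1\}$, each of the form $(-1)^p$ with $\deg p \leq 4$, that has the following property. For every $m$ and every $\nu:\F_2^m \to [0,2^{-2s}]$ of total mass at most $1$, there is a linear map $h:\F_2^m \to \F_2^s$ such that
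\[ \Big| \sum_{y} \nu(y) \cdot g(h(y)) \Big| \leq 2^{1-s/4} \quad \mbox{for all } g \in H \setminus \{1\}.\]
\end{lemma}

\begin{proof}
Identify $\F_2^s$ with the field $\F_{2^s}$. Consider the univariate polynomials $P$ over this field in which every exponent is odd, is smaller than $2^{s/4}$, and has exactly four ones in binary. Let $H$ consist of the functions $z \mapsto (-1)^{\Tr(P(z))}$. Squaring is linear over $\F_2$, so $\Tr(P(z))$ has degree at most $4$ in the bits of $z$. A nonzero $P$ has odd degree, hence Weil's bound~\cite[Theorem~5.38]{LN97} gives
\[|\E_z (-1)^{\Tr(P(z))}| \leq (\deg P-1) \cdot 2^{-s/2} \leq 2^{-s/4}.\]
In particular, distinct polynomials give distinct functions, and $\log |H| = s \cdot \binom{s/4-1}{3}$.

Let $\kappa$ be the total mass of $\nu$, and let $\nu_h$ be its image under a uniformly random linear map $h$. Two distinct points collide with probability $2^{-s}$, so
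\[ \E_h \sum_z (\nu_h(z)-\kappa 2^{-s})^2 \leq \sum_y \nu(y)^2 \leq 2^{-2s}.\]
By Cauchy--Schwarz, some $h$ has $\sum_z |\nu_h(z)-\kappa 2^{-s}| \leq 2^{-s/2}$. For this $h$, each sum in the statement has absolute value at most $2^{-s/4}+2^{-s/2}$.
\end{proof}

\subsection{The Rank of Perturbed Gram Matrices}

We first extend Alon's bound~\cite{Alon03} to the errors of Definition~\ref{def:close}. It is important that the constant $\delta_1$ below does not depend on $\eta$.

\begin{lemma}\label{lemma:Alon}
There is an absolute constant $\delta_1>0$ such that for $N^{-1/2} \leq \eta \leq \delta_1$, every $N \times N$ matrix $M$ with $M \approx_{\delta_1,\eta} I$ satisfies $\rank(M) = \Omega(\frac{\log N}{\eta^2 \log(1/\eta)})$.
\end{lemma}

\begin{proof}
Put $k = \lfloor \frac{\log N}{2\log(1/\eta)} \rfloor$, so that $k \geq 1$ and $N\eta^{2k} \geq 1$. Let $p_i,q_j$ be as in Definition~\ref{def:close}. For independent standard Gaussian vectors $\gamma_1,\ldots,\gamma_m$, define a matrix $S$ of rank at most $m$ by
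\[S_{i,j} = \frac1m \sum_{t=1}^m \langle \gamma_t,p_i \rangle \langle \gamma_t,q_j \rangle.\]
Each summand has mean $\langle p_i,q_j \rangle$ and sub-exponential norm $O(\delta_1)$. By Bernstein's inequality~\cite[Section~2.8]{Vershynin18}, for $m \geq k$, the $L^{2k}$ norm of $S_{i,j}-\langle p_i,q_j \rangle$ is at most $c_1\delta_1\sqrt{k/m}$ for an absolute constant $c_1$. Take $m = k \lceil c_1^2\delta_1^2/\eta^2 \rceil$ and $M'=M-S$. Every entry of $M'-I$ then has $L^{2k}$ norm at most $2\eta$. By Markov's inequality, some outcome satisfies both
\[ \sum_{i \neq j} (M'_{i,j})^{2k} \leq 3N^2(2\eta)^{2k} \quad \mbox{and} \quad \sum_i (M'_{i,i}-1)^{2k} \leq 3N(2\eta)^{2k}.\]
For $\delta_1 \leq \frac{1}{10}$, at most $3N(4\eta)^{2k} \leq N/2$ indices have $M'_{i,i}<\frac12$. Delete their rows and columns, divide every remaining row by its diagonal entry, and raise every entry to the power $k$. The resulting matrix $Q$ has trace at least $N/2$, and its squared Frobenius norm is at most $N+3N^2(4\eta)^{2k} \leq 4N^2(4\eta)^{2k}$. Therefore,
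\[ \rank(Q) \geq \frac{(\mathrm{tr}\, Q)^2}{\|Q\|_F^2} \geq \frac{1}{16} (4\eta)^{-2k} \geq (16\eta)^{-2k}.\]
On the other hand, $Q$ is the entrywise $k$th power of a matrix of rank at most $R=\rank(M)+m$, so $\rank(Q) \leq \binom{R+k}{k} \leq (e(R+k)/k)^k$. It follows that $R+k \geq k/(700\eta^2)$. Since $m+k \leq (c_1^2+2)\delta_1^2 k/\eta^2$, a sufficiently small $\delta_1$ gives $\rank(M) \geq k/(1000\eta^2)$.
\end{proof}

The second bound follows the counting approach of~\cite{LN17,AK17}. It is needed only for Theorem~\ref{thm:rand}.

\begin{lemma}\label{lemma:LN}
There is an absolute constant $\delta_2>0$ for which the following holds for every positive integer $J$ and every $N$ that is sufficiently large in terms of $J$. Let $\calT$ consist of $N^3$ independent uniformly random $J$-subsets of $[N]$. With probability at least $0.9$, the collection $\calT$ has the property below.

Let $z_i,z_T$ be vectors in any Euclidean space, and let $x_i,x_T \in \R^r$, where $i \in [N]$ and $T \in \calT$. Suppose that all these vectors have norm at most $2$ and that
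\begin{enumerate}
\item $|\langle z_i,z_j \rangle| \leq 1/\log N$ for all distinct $i,j \in [N]$,
\item $\sum_{i \in T} |\langle z_T,z_i \rangle| \geq \sqrt{J}/2$ for all $T \in \calT$, and
\item $(\langle x_T,x_i \rangle)_{T,i} \approx_{\delta_2,\delta_2/\sqrt{J}} (\langle z_T,z_i \rangle)_{T,i}$.
\end{enumerate}
Then $r > \delta_2^2 \cdot J \log N$.
\end{lemma}

\begin{proof}
Write $\delta=\delta_2 \leq \frac{1}{100}$, and put $\theta = \frac{1}{100\sqrt{J}}$ and $r=\lfloor \delta^2 J\log N \rfloor$. It suffices to exclude this value of $r$.

We first specify the good event. By Lemma~\ref{lemma:nets}, fix a subset of $B_{r+N}(3)$ of size $2^{O_J(N)}$ that approximates every point of this ball within $\theta/3$. There are $2^{O_J(N^2)}$ sequences $a=(a_1,\ldots,a_N)$ of its points. Fix one of them. The set $B_r(2) \times B_N(\delta)$ is covered by $(4/\delta+1)^r$ Euclidean balls of radius $2\delta$. Applying the second item of Lemma~\ref{lemma:nets} to each ball gives a set $\calN_a$ that approximates every point of $B_r(2) \times B_N(\delta)$ within $\theta$ in the seminorm $\max_i |\langle \cdot,a_i \rangle|$. For a sufficiently small absolute $\delta$, its size satisfies
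\[ |\calN_a| \leq N^{O(\delta^2 \log(1/\delta)) \cdot J} \leq N^{J/640}.\]
For $y \in \calN_a$, let $U_y = \{i : |\langle y,a_i \rangle| \geq 4\theta\}$. Say that $a$ {\em captures} a $J$-set $T$ if some $y \in \calN_a$ has $|U_y| \leq 20/\theta^2$ and $|U_y \cap T| \geq J/320$. For large $N$, a random $T$ is captured with probability at most
\[ N^{J/640} \cdot 2^J \cdot \Big( \frac{20}{\theta^2 N} \Big)^{J/320} \leq \frac12.\]
Hence, except with probability $2^{O_J(N^2)} \cdot 2^{-N^3} \leq 0.1$, no sequence captures all members of $\calT$.

Now suppose that vectors as in the statement exist. We exhibit a sequence that captures all members of $\calT$. For $I \subseteq [N]$ with $|I| \leq \log N$, the Gram matrix of $(z_i)_{i \in I}$ has operator norm at most $5$, so
\begin{equation}\label{eq:Bessel}
\sum_{i \in I} \langle z_T,z_i \rangle^2 \leq 20.
\end{equation}
As $N$ is large, it follows that for each $T$, at most $20/\theta^2$ indices $i \in [N]$ have $|\langle z_T,z_i \rangle| \geq \theta$. Let $I_T$ be the set of $i \in T$ with $|\langle z_T,z_i \rangle| \geq 25\theta$. These indices contribute at least $\sqrt{J}/4$ to the sum in the second assumption, so~\eqref{eq:Bessel} and Cauchy--Schwarz give $|I_T| \geq J/320$.

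Let $p_T,q_i$ witness the third assumption. After projecting onto the span of the $q_i$, we may take them in $\R^N$. Round each $(x_i,-q_i) \in B_{r+N}(3)$ to a point $a_i$ of the fixed subset. For $T \in \calT$, let $y \in \calN_a$ approximate $(x_T,p_T)$. The third assumption, the rounding, and the choice of $y$ each contribute an error of at most $\theta$, so
\[ |\langle y,a_i \rangle - \langle z_T,z_i \rangle| \leq 3\theta \quad \mbox{for all } i \in [N].\]
Thus $|U_y| \leq 20/\theta^2$ and $I_T \subseteq U_y$, and $a$ captures $T$.
\end{proof}

\section{Approximate Representations of Quadratic Constraints}\label{sec:blocks}

We identify the plane with $\mathbb{C}$, where the inner product of $z$ and $z'$ is $\re(z\overline{z'})$. Put $\zeta = \frac{3+4\ii}{5}$, and let $Z$ be the set of the $20$ unit vectors $\ii^j\zeta^k$ with $0 \leq j \leq 3$ and $|k| \leq 2$.

\begin{definition}\label{def:block}
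Let $\Sigma \subseteq \F_2^m$ be nonempty and equal to the common zero set of some polynomials of degree at most $2$. Let $G(\Sigma)$ be the multiplicative group of all functions $(-1)^p : \Sigma \to \{\pm 1\}$ with $\deg p \leq 2$. A {\em block} is a pair $(\Sigma,\calF)$, where $\calF$ is a set of functions $\Sigma \to \{\pm 1\}$ containing $G(\Sigma)$.
\end{definition}

\begin{definition}\label{def:rep}
For a block $(\Sigma,\calF)$, let $\Phi$ be the set of all functions $\xi \mapsto \omega(f(\xi),g(\xi))$ on $\Sigma$, where $f \in \calF$, $g \in G(\Sigma)$, and $\omega:\{\pm 1\}^2 \to Z$. The {\em matrix of the block} is indexed by $\Phi$. Its $(\phi,\psi)$ entry is the value of $\re(\phi\overline{\psi})$ if this function is constant on $\Sigma$, and is $\perp$ otherwise. An {\em $\eps$-representation} of the block is a map $F:\Phi \to \R^r$ whose Gram matrix is an $\eps$-completion of this partial matrix.
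\end{definition}

Note that $\calF \subseteq \Phi$ and $|\Phi| = O(|\calF|^2)$. Every $\xi \in \Sigma$ gives a $0$-representation in the plane, namely $\phi \mapsto \phi(\xi)$. The purpose of this section is to prove an approximate converse. Throughout it, $F$ is an $\eps$-representation of a block $(\Sigma,\calF)$, $G=G(\Sigma)$, and $\eps$ is at most a sufficiently small absolute constant. No implied constant depends on the block or on $r$.

\subsection{Local Identities}

Suppose that $\phi_1,\ldots,\phi_k \in \Phi$ satisfy $\sum_j c_j\phi_j=0$ with real coefficients, and that all entries among them are revealed. Expanding the squared norm gives
\begin{equation}\label{eq:linear}
\Big\| \sum_j c_j F(\phi_j) \Big\| \leq \sqrt{\eps} \cdot \sum_j |c_j|.
\end{equation}
From this we derive relations that involve unrevealed entries. In a vector identity, $O(\sqrt{\eps})$ denotes a vector of that norm.

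\begin{lemma}\label{lemma:four}
For every $f \in G$, it holds that $F(\ii f)+F(-\ii f) = O(\sqrt{\eps})$. If, in addition, $g,g' \in G$ satisfy $(1-g)(1-g')=0$, then
\[ F(\ii f)-F(\ii fg)-F(\ii fg')+F(\ii fgg') = O(\sqrt{\eps}).\]
\end{lemma}

\begin{proof}
The first assertion is a case of~\eqref{eq:linear}. For the second, use the pointwise identities
\[ \zeta^f = \tfrac35+\tfrac45 \ii f \quad \mbox{and} \quad \zeta^{f(1+g)}+\zeta^{f(1-g)} = \tfrac65 \zeta^f.\]
The three functions in the first identity have the constant inner products $\frac35,\frac45,0$, and those in the second have $\frac35,\frac35,-\frac{7}{25}$. By~\eqref{eq:linear}, every $f \in G$ satisfies
\[ \tfrac{24}{25} F(\ii f) = F(\zeta^{f(1+g)})+F(\zeta^{f(1-g)})-\tfrac{18}{25}F(1)+O(\sqrt{\eps}).\]
The first term on the right is unchanged when $f$ is replaced by $fg$. The second is unchanged when $f$ is replaced by $fg'$, because $g'(1-g)=1-g$. Hence all three main terms cancel in the alternating sum over $f,fg,fg',fgg'$.
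\end{proof}

\begin{lemma}\label{lemma:shift}
For every $\sigma \in G$, the following holds for matrices indexed by $f,g \in \calF$:
\[ \big( \langle F(f),F(g) \rangle \big) \approx_{O(\sqrt{\eps}),O(\eps)} \big( \langle F(\ii f\sigma),F(\ii g\sigma) \rangle \big).\]
\end{lemma}

\begin{proof}
The functions $\phi_f = \frac35 f+\frac45 \ii f\sigma$ and $\psi_g = \frac45 g-\frac35 \ii g\sigma$ belong to $\Phi$ and are orthogonal at every point. Thus $|\langle F(\phi_f),F(\psi_g) \rangle| \leq \eps$. All entries among $\phi_f,f,\ii f\sigma$ are revealed, and so are those among $\psi_g,g,\ii g\sigma$. By~\eqref{eq:linear} and Claim~\ref{claim:close},
\[ \Big( \big\langle \tfrac35 F(f)+\tfrac45 F(\ii f\sigma),~\tfrac45 F(g)-\tfrac35 F(\ii g\sigma) \big\rangle \Big) \approx_{O(\sqrt{\eps}),\eps} 0.\]
Expand the inner product. Each of the two mixed terms pairs a real function with a purely imaginary one, so it corresponds to a revealed zero and has magnitude at most $\eps$. The remaining terms equal $\frac{12}{25}$ times the difference of the two matrices in the statement.
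\end{proof}

\subsection{Decoding a Measure}

A {\em character} of $G$ is a homomorphism $\chi:G \to \{\pm 1\}$. Each $\xi \in \Sigma$ defines a character $\chi_\xi(g)=g(\xi)$, and these characters are distinct. We call all other characters {\em spurious}. The following is a form of the tensor test of~\cite{ALMSS98}.

\begin{lemma}\label{lemma:test}
There is a distribution on pairs $g,g' \in G$ with $(1-g)(1-g')=0$, such that every spurious character $\chi$ with $\chi(-1)=-1$ satisfies $\Pr[\chi(g)=\chi(g')=-1] \geq \frac18$.
\end{lemma}

\begin{proof}
Choose independent uniformly random affine functions $a,b:\F_2^m \to \F_2$. The four products $(a+\alpha)(b+\beta)$ with $\alpha,\beta \in \F_2$ have disjoint supports. Choose two different pairs $(\alpha,\beta)$ at random, let $p,p'$ be the corresponding products, and set $g=(-1)^p$ and $g'=(-1)^{p'}$.

Given $\chi$, define a linear functional $L$ on the functions $\F_2^m \to \F_2$ of degree at most $2$ by $\chi((-1)^p)=(-1)^{L(p)}$. Then $L(1)=1$, and $L$ vanishes on the polynomials that define $\Sigma$. Consider the bilinear form $\Delta(a,b)=L(ab)+L(a)L(b)$ on affine functions. If it were zero, then $L$ would be evaluation at the point $\xi=(L(X_1),\ldots,L(X_m))$, where the $X_j$ are the coordinate functions. This would give $\xi \in \Sigma$ and $\chi=\chi_\xi$. Hence $\Delta$ is nonzero, and $\Delta(a,b)=1$ with probability at least $\frac14$.

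Adding a constant to $a$ or $b$ does not change $\Delta(a,b)$. So when $\Delta(a,b)=1$, we have
\[L((a+\alpha)(b+\beta)) = 1+(L(a)+\alpha)(L(b)+\beta),\]
which equals $1$ for three of the four pairs $(\alpha,\beta)$. Both chosen pairs are among these three with probability $\frac12$.
\end{proof}

\begin{theorem}\label{thm:decode}
There are a probability measure $\nu$ on $\Sigma$ and functions $\tilde f:\Sigma \to \R$, one for each $f \in \calF$, such that $\E_\nu[\tilde f^2] \leq 4$ for all $f \in \calF$, $\tilde f=f$ for all $f \in G$, and
\[ \big( \langle F(f),F(g) \rangle \big)_{f \in \calF,\, g \in G} \approx_{O(\sqrt{\eps}),O(\eps)} \big( \E_\nu[\tilde f g] \big)_{f \in \calF,\, g \in G}.\]
\end{theorem}

\begin{proof}
For $f \in \calF$ and a character $\chi$, define the vector $c_f(\chi) = \E_{\sigma \in G}[\chi(\sigma)F(\ii f\sigma)]$, and write $c(\chi)=c_1(\chi)$. For $g \in G$, we have $c_g(\chi)=\chi(g)c(\chi)$. By Parseval's identity, $\sum_\chi \|c_f(\chi)\|^2 \in [1-\eps,1+\eps]$.

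Average the squared norms in Lemma~\ref{lemma:four} over $f \in G$. Parseval's identity gives
\[ \sum_{\chi:\, \chi(-1)=1} \|c(\chi)\|^2 = O(\eps) \quad \mbox{and} \quad \sum_{\chi:\, \chi(g)=\chi(g')=-1} \|c(\chi)\|^2 = O(\eps)\]
whenever $(1-g)(1-g')=0$. Averaging the second bound over the distribution of Lemma~\ref{lemma:test} and adding the first, we obtain
\begin{equation}\label{eq:spurious}
\sum_{\chi \mbox{\scriptsize~spurious}} \|c(\chi)\|^2 = O(\eps).
\end{equation}
In particular, $\kappa = \sum_{\xi \in \Sigma} \|c(\chi_\xi)\|^2$ satisfies $|\kappa-1| = O(\eps)$. Define
\[ \nu(\xi) = \frac{\|c(\chi_\xi)\|^2}{\kappa} \quad \mbox{and} \quad \tilde f(\xi) = \frac{\langle c_f(\chi_\xi),c(\chi_\xi) \rangle}{\|c(\chi_\xi)\|^2},\]
with $\tilde f(\xi)=f(\xi)$ when $c(\chi_\xi)=0$. Then $\tilde f=f$ for $f \in G$, and Cauchy--Schwarz gives $\E_\nu[\tilde f^2] \leq (1+\eps)/\kappa \leq 4$.

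By Claim~\ref{claim:close}, we may average Lemma~\ref{lemma:shift} over $\sigma \in G$. For $f \in \calF$ and $g \in G$, the entry on its right-hand side becomes
\[ \sum_\chi \langle c_f(\chi),\chi(g)c(\chi) \rangle = \kappa \cdot \E_\nu[\tilde f g]+\sum_{\chi \mbox{\scriptsize~spurious}} \langle c_f(\chi),\chi(g)c(\chi) \rangle.\]
The first term is within $O(\eps)$ of $\E_\nu[\tilde f g]$. By~\eqref{eq:spurious}, the last sum is the inner product of a vector of norm at most $2$ that depends only on $f$ with a vector of norm $O(\sqrt{\eps})$ that depends only on $g$. Claim~\ref{claim:close} completes the proof.
\end{proof}

\section{Hardness Results}\label{sec:hard}

We reduce from the gap version of quadratic solvability. The following is the main theorem of~\cite{DFKRS11}, with its exponent $\beta<1$ set to $\frac14$.

\begin{theorem}[\cite{DFKRS11}]\label{thm:PCP}
There is a constant $D$ for which the following problem is $\NP$-hard. The input is a system of $n_0$ quadratic equations over a finite field $\F_q$ with $\log q = \Theta((\log n_0)^{1/4})$, where each equation involves at most $D$ variables. In a $\YES$ instance, the equations have a common solution. In a $\NO$ instance, no assignment satisfies more than a $2/q$ fraction of them.
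\end{theorem}

We first explain how to join blocks into one partial matrix. We then construct blocks from the equations, and finally apply the rank bounds.

\subsection{Block Systems}

\begin{definition}
A {\em block system} consists of a finite set $W$ of {\em terminals} and a collection of blocks $b=(\Sigma_b,\calF_b)$. Each block has a set $W_b \subseteq W$ of terminals and a function $f_{b,w}:\Sigma_b \to \{\pm 1\}$ for each $w \in W_b$, and $\calF_b$ consists of these functions together with $G(\Sigma_b)$. The system is {\em satisfiable} if there are $\tau:W \to \{\pm 1\}$ and points $\xi_b \in \Sigma_b$ such that $f_{b,w}(\xi_b)=\tau(w)$ for all $b$ and $w \in W_b$.
\end{definition}

Define a symmetric partial matrix $A_0$, indexed by the disjoint union of $W$ and the sets $\Phi_b$ from Definition~\ref{def:rep}. On each $\Phi_b$, it is the matrix of the block $b$. It has ones on the diagonal, and a one between $w$ and $f_{b,w} \in \Phi_b$ whenever $w \in W_b$. All other entries are $\perp$. The {\em matrix of the system} is made of two diagonal copies of $A_0$, with $\perp$ in all entries between them.

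\begin{lemma}\label{lemma:system}
There is an absolute constant $K \geq 1$ such that the matrix $A$ of every block system has the following properties.
\begin{enumerate}
\item If the system is satisfiable, then $A$ has a $0$-completion of rank $2$ and coherence $1$.
\item Suppose that $A$ has an $\eps$-completion of rank $r$, where $\eps \leq 1/K$. Then there are vectors $x_w \in B_r(2)$ for $w \in W$, probability measures $\nu_b$ on $\Sigma_b$, and real functions $\tilde f_{b,w}$ with $\E_{\nu_b}[\tilde f_{b,w}^2] \leq 4$, such that for every block $b$,
\[ \big( \langle x_w,x_{w'} \rangle \big) \approx_{K\sqrt{\eps},K\eps} \big( \E_{\nu_b}[\tilde f_{b,w} f_{b,w'}] \big).\]
Here, $w$ ranges over $W_b$, and $w'$ ranges over the terminals of $W_b$ with $f_{b,w'} \in G(\Sigma_b)$. For the latter terminals, $\tilde f_{b,w'}=f_{b,w'}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first item, assign the planar unit vector $\tau(w)$ to each terminal $w$, and $\phi(\xi_b)$ to each $\phi \in \Phi_b$. These vectors match all revealed entries of $A_0$. In the second copy, use the same vectors multiplied by $\ii$. The matrix $X \in \R^{n \times 2}$ that has all these vectors as rows satisfies $X^tX=\frac{n}{2}I$, as its rows split into orthonormal pairs. Hence $B=XX^t$ has rank $2$, and the projection onto its column space is $\frac{2}{n}B$. This gives $\mu(B)=1$.

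For the second item, write the completion as a Gram matrix of vectors in $\R^r$, and keep the first copy. We get vectors $x_w$ and an $\eps$-representation $F_b$ of each block. The revealed ones imply that $\|x_w-F_b(f_{b,w})\|^2 \leq 4\eps$. Now apply Theorem~\ref{thm:decode} to each block and use Claim~\ref{claim:close}.
\end{proof}

\subsection{From Quadratic Equations to Block Systems}\label{sec:reduction}

Consider an instance of the problem in Theorem~\ref{thm:PCP}. By adding dummy variables, we assume that every equation comes with an ordered list of exactly $D \geq 2$ distinct variables. We also assume that $n_0$ is sufficiently large and that each equation on its own has a solution, since the other instances can be decided directly. Encode field elements by strings of $\ell=\Theta(\log q)$ bits, so that the field operations and the recognition of valid encodings have Boolean circuits of size $O(\ell^2)$. Schoolbook arithmetic suffices for this.

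\paragraph{Parameters.}
Let $\delta = \min(\frac{\delta_1}{4},\frac{\delta_2}{4},\frac{1}{100})$, where $\delta_1$ and $\delta_2$ come from Lemmas~\ref{lemma:Alon} and~\ref{lemma:LN}, and let $\eps_0=(\delta/K)^2$. Let $C$ be an integer with $(1-1/D)^C \leq \delta^2/2$. All of these are absolute constants. Let $s$ be the largest multiple of $4$ with $2^{2sD} \leq \sqrt{q}$, let $H$ be the group of Lemma~\ref{lemma:BCH}, and put $N=|H|$. Then $s=\Theta(\ell)$ and
\begin{equation}\label{eq:size}
\log N = \Theta(s^4) = \Theta(\log n_0).
\end{equation}
The construction also takes an indexed family $(f_\lambda)_{\lambda \in \Lambda}$ of functions $\F_2^s \to \{\pm 1\}$, where $H \subseteq \Lambda$ and $f_g=g$ for $g \in H$. This family is chosen in Section~\ref{sec:final}.

\paragraph{Terminals.}
The terminals are the triples $(v,h,\lambda)$, where $v$ is a $C$-tuple of variables, $h:\F_2^{C\ell} \to \F_2^s$ is linear, and $\lambda \in \Lambda$.

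\paragraph{Blocks.}
There is a block for every $C$-tuple $u=(E_1,\ldots,E_C)$ of equations. Take a circuit of fan-in $2$ with $CD\ell$ input bits. It reads a separate assignment to the $D$ variables of each $E_j$, and accepts if these assignments are validly encoded and satisfy their respective equations. Add an AND gate for every pair of input bits. The circuit has size $O(\ell^2)$. Let $\Sigma_u$ be the set of vectors that list the values of all inputs and gates in an accepting computation. This is a nonempty zero set of polynomials of degree at most $2$, with $|\Sigma_u| \leq 2^{O(\ell)}$ and $|G(\Sigma_u)| \leq 2^{O(\ell^4)}$.

For $a \in [D]^C$, let $u(a)$ be the tuple whose $j$th entry is the $a_j$th variable of $E_j$. Different vectors $a$ give different tuples. Let $\pi_a:\Sigma_u \to \F_2^{C\ell}$ extract the input bits assigned to these $C$ variable occurrences. The block $u$ has the terminals $(u(a),h,\lambda)$ for all $a,h,\lambda$, with the functions
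\[ f_{u,(u(a),h,\lambda)} = f_\lambda \circ h \circ \pi_a.\]
Thanks to the added gates, a polynomial of degree at most $4$ in the input bits agrees on $\Sigma_u$ with one of degree at most $2$. Hence the above function lies in $G(\Sigma_u)$ whenever $\lambda \in H$.

If the equations have a common solution, then the block system is satisfiable. Indeed, let $y_v \in \F_2^{C\ell}$ encode the values of the solution on $v$, set $\tau(v,h,\lambda)=f_\lambda(h(y_v))$, and let $\xi_u$ be the computation of the circuit on the solution. For $\NO$ instances, we use the following lemma.

\begin{lemma}\label{lemma:lists}
For a $\NO$ instance, and for any sets $L_v \subseteq \F_2^{C\ell}$ of size at most $2^{2s}$,
\[ \E_u \Big[ \max_{\xi \in \Sigma_u} \Pr_{a \in [D]^C}[\pi_a(\xi) \in L_{u(a)}] \Big] \leq \delta^2,\]
where $u$ and $a$ are uniformly distributed.
\end{lemma}

\begin{proof}
Call $u$ {\em bad} if the maximum exceeds $(1-1/D)^C$. It suffices to show that at most a $\delta^2/2$ fraction of the tuples are bad. A subset of $[D]^C$ that misses a value in every coordinate has at most $(D-1)^C$ elements. Thus, for a bad $u$, there are $\xi \in \Sigma_u$, a coordinate $j$, and vectors $a^1,\ldots,a^D \in [D]^C$ such that
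\[ a^i_j=i \quad \mbox{and} \quad \pi_{a^i}(\xi) \in L_{u(a^i)} \quad \mbox{for all } i \in [D].\]
Call $(j,a^1,\ldots,a^D)$ a {\em pattern} of $u$. There are at most $C \cdot D^{CD}$ possible patterns.

Fix a pattern and all the equations of $u$ other than $E_j$. The tuple $u(a^i)$ now depends only on the $i$th variable $X$ of $E_j$, and we denote it by $v_i(X)$. For each variable $X$, let $L'_X$ be the set of field elements that occur as the $j$th component of a member of $L_{v_1(X)} \cup \cdots \cup L_{v_D(X)}$. Then $|L'_X| \leq D \cdot 2^{2s}$. If $E_j$ makes $u$ bad with the fixed pattern, then $E_j$ has a solution in which each of its variables $X$ takes a value from $L'_X$.

Assign to every variable $X$ an independent uniform element of $L'_X$, or an arbitrary value if this set is empty. Each such equation $E_j$ is satisfied with probability at least $(D \cdot 2^{2s})^{-D}$. Since we have a $\NO$ instance, the fraction of such equations is at most $(D \cdot 2^{2s})^D \cdot 2/q \leq 2D^D/\sqrt{q}$. Averaging over the other equations and summing over patterns shows that the fraction of bad tuples is $O(q^{-1/2})$, which is at most $\delta^2/2$ for large $n_0$.
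\end{proof}

The next proposition is the common core of the two hardness proofs.

\begin{proposition}\label{prop:core}
Consider the block system of a $\NO$ instance, possibly with further blocks added. Suppose that its matrix has an $\eps$-completion with $\eps \leq \eps_0$, and let $x_w$ be the vectors given by Lemma~\ref{lemma:system}. Then there are $v$, $h$, and vectors $(z_\lambda)_{\lambda \in \Lambda}$ of norm at most $2$, such that
\begin{enumerate}
\item $1-\delta^2 \leq \|z_g\|^2 \leq 1$ and $|\langle z_g,z_{g'} \rangle| \leq 2^{1-s/4}$ for all distinct $g,g' \in H$, and
\item $\big( \langle x_{(v,h,\lambda)},x_{(v,h,g)} \rangle \big)_{\lambda \in \Lambda,\, g \in H} \approx_{3\delta,K\eps} \big( \langle z_\lambda,z_g \rangle \big)_{\lambda \in \Lambda,\, g \in H}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Take the measures $\nu_u$ and the functions $\tilde f_{u,w}$ from Lemma~\ref{lemma:system}. Choose $u$ uniformly, choose $\xi$ according to $\nu_u$, and independently choose $a \in [D]^C$ uniformly. For each possible value $v$ of $u(a)$, let $\bar\nu_v$ be the distribution of $\pi_a(\xi)$ conditioned on $u(a)=v$, and let
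\[L_v = \{y : \bar\nu_v(y) > 2^{-2s}\}.\]
These sets have size at most $2^{2s}$, so Lemma~\ref{lemma:lists} gives $\Pr[\pi_a(\xi) \in L_{u(a)}] \leq \delta^2$. We can therefore fix a tuple $v$ with $\bar\nu_v(L_v) \leq \delta^2$. Let $h$ be the map that Lemma~\ref{lemma:BCH} provides for the restriction of $\bar\nu_v$ to the complement of $L_v$.

From now on, condition on $u(a)=v$, and view real random variables as vectors with the inner product $\E[YY']$. Define
\[ Y_\lambda = \tilde f_{u,(v,h,\lambda)}(\xi) \quad \mbox{and} \quad z_\lambda = Y_\lambda \cdot \mathbf{1}[\pi_a(\xi) \notin L_v].\]
Both have norm at most $2$. For $g \in H$, we have $Y_g=g(h(\pi_a(\xi)))$, so for $g,g' \in H$,
\[ \langle z_g,z_{g'} \rangle = \sum_{y \notin L_v} \bar\nu_v(y) \cdot (gg')(h(y)).\]
The first item follows from the choices of $v$ and $h$.

For the second item, average the relation in Lemma~\ref{lemma:system} over the conditional distribution of $u$. Since $K\sqrt{\eps} \leq \delta$, Claim~\ref{claim:close} gives
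\[ \big( \langle x_{(v,h,\lambda)},x_{(v,h,g)} \rangle \big) \approx_{\delta,K\eps} \big( \langle Y_\lambda,Y_g \rangle \big).\]
Finally, $\langle Y_\lambda,Y_g \rangle - \langle z_\lambda,z_g \rangle = \langle Y_\lambda,Y_g-z_g \rangle$, where $\|Y_\lambda\| \leq 2$ and $\|Y_g-z_g\| \leq \delta$. Hence $(\langle Y_\lambda,Y_g \rangle) \approx_{2\delta,0} (\langle z_\lambda,z_g \rangle)$, as required.
\end{proof}

\subsection{Low-Rank Matrix Completion}\label{sec:final}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Apply the construction of Section~\ref{sec:reduction} with $\Lambda=H$, and output the matrix $A$ of the block system. The order $n$ of $A$ and the time needed to write it are at most $n_0^{O(1)} \cdot 2^{O(\ell^4)} = n_0^{O(1)}$. Since $n \geq N$, it follows from~\eqref{eq:size} that $\log n = \Theta(\log N) = \Theta(s^4)$. By Lemma~\ref{lemma:system}, a $\YES$ instance gives a $0$-completion of rank $2$ and coherence $1$.

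Suppose that the input is a $\NO$ instance, and let $B$ be an $\eps$-completion of $A$. For large inputs, $\eps \geq 2^{-(\log n)^{1/5}} \geq 2^{-s/4}$. Take $v$, $h$, and $z_g$ from Proposition~\ref{prop:core}, and let $M$ be the Gram matrix of $(x_{(v,h,g)})_{g \in H}$. The Gram matrix of $(z_g)_{g \in H}$ differs from $I$ by at most $2\eps$ off the diagonal and by at most $\delta^2$ on it. A diagonal matrix with entries of magnitude at most $\delta^2$ is $\approx_{\delta^2,0}$ to zero, as witnessed by multiples of the standard basis vectors. By Claim~\ref{claim:close},
\[ M \approx_{4\delta,\eta} I, \quad \mbox{where } \eta=(K+2)\eps.\]
We have $4\delta \leq \delta_1$ and $N^{-1/2} \leq 2^{-s/4} \leq \eta \leq \delta_1$. Lemma~\ref{lemma:Alon} now gives
\[ \rank(B) \geq \rank(M) = \Omega\Big( \frac{\log N}{\eta^2 \log(1/\eta)} \Big) = \Omega\Big( \frac{\log n}{\eps^2 \log(1/\eps)} \Big). \qedhere \]
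\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rand}]
Fix $\eps \in (0,\eps_0]$, and let $J$ be the largest odd integer with $2K\eps\sqrt{J} \leq \delta$. Then $J \geq 1$ and $J=\Theta(1/\eps^2)$. We assume that the input is large in terms of $J$. Sample a collection $\calT$ of $N^3$ independent uniformly random $J$-subsets of $H$. This is the only random step. Let $\Lambda$ consist of $H$ and of all pairs $(T,\alpha)$ with $T \in \calT$ and $\alpha \in \{\pm 1\}^T$, where
\[ f_{(T,\alpha)} = \sign \Big( \sum_{g \in T} \alpha_g g \Big).\]
Apply the construction of Section~\ref{sec:reduction}, and add a {\em majority block} for every triple $(v,h,T)$, as follows. Its set $\Sigma$ consists of the standard basis vectors of $\F_2^{2^J}$, which we identify with the points $\beta \in \{\pm 1\}^T$. This is the zero set of $1+\sum_i X_i$ and the products $X_iX_j$ with $i \neq j$, and $G(\Sigma)$ contains every sign function on $\Sigma$. The block has the terminals $(v,h,g)$ for $g \in T$, with the functions $\beta \mapsto \beta_g$, and the terminals $(v,h,(T,\alpha))$ for $\alpha \in \{\pm 1\}^T$, with the functions $\beta \mapsto \sign \langle \alpha,\beta \rangle$.

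Output the matrix $A$ of the resulting system. The reduction runs in polynomial time. The order $n$ of $A$ satisfies $\log n = O(\log n_0+2^J)$, so for large inputs, $\log n = O(\log N)$ with an absolute implied constant. For a $\YES$ instance, the assignment $\tau$ from Section~\ref{sec:reduction} also satisfies each majority block, at the point $\beta=(\tau(v,h,g))_{g \in T}$. By Lemma~\ref{lemma:system}, $A$ is then a $\YES$ instance for every choice of $\calT$.

Suppose that the input is a $\NO$ instance and that $\calT$ has the property in Lemma~\ref{lemma:LN}, which happens with probability at least $0.9$. Consider an $\eps$-completion of rank $r$, and take $v$, $h$, and $z_\lambda$ from Proposition~\ref{prop:core}. Fix $T \in \calT$, and let $\nu$ be the measure that Lemma~\ref{lemma:system} assigns to the majority block of $(v,h,T)$. For $\alpha \in \{\pm 1\}^T$ and $g \in T$, put
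\[ M_{\alpha,g} = \langle z_{(T,\alpha)},z_g \rangle \quad \mbox{and} \quad M'_{\alpha,g} = \E_{\beta \sim \nu}[\beta_g \cdot \sign \langle \alpha,\beta \rangle].\]
Proposition~\ref{prop:core} and Lemma~\ref{lemma:system} compare $M$ and $M'$ with the same matrix of inner products of terminal vectors. Together, they give $M \approx_{4\delta,2K\eps} M'$. Let $p_\alpha,q_g$ witness this relation. For a uniformly random $\alpha$,
\[ \Big| \E_\alpha \sum_{g \in T} \alpha_g (M_{\alpha,g}-M'_{\alpha,g}) \Big| \leq 4\delta \cdot \E_\alpha \Big\| \sum_{g \in T} \alpha_g q_g \Big\| + 2K\eps J \leq 5\delta\sqrt{J}.\]
For every fixed $\beta$, the sum $\langle \alpha,\beta \rangle$ has second moment $J$ and fourth moment at most $3J^2$. By H\"older's inequality,
\[ \E_\alpha \sum_{g \in T} \alpha_g M'_{\alpha,g} = \E_{\beta \sim \nu} \E_\alpha |\langle \alpha,\beta \rangle| \geq \sqrt{J/3}.\]
As $\delta \leq \frac{1}{100}$, some $\alpha=\alpha(T)$ satisfies $\sum_{g \in T} |M_{\alpha,g}| \geq \sqrt{J}/2$.

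Apply Lemma~\ref{lemma:LN} with the vectors $z_g$ and $z_T=z_{(T,\alpha(T))}$, and with the vectors in $\R^r$ of the corresponding terminals $(v,h,g)$ and $(v,h,(T,\alpha(T)))$. The first assumption holds because $2^{1-s/4} \leq 1/\log N$ for large inputs. We have just verified the second. The third follows from Proposition~\ref{prop:core}, since $3\delta \leq \delta_2$ and $K\eps \leq \delta_2/\sqrt{J}$. We conclude that
\[ r > \delta_2^2 \cdot J\log N = \Omega\Big( \frac{\log n}{\eps^2} \Big).\]
A polynomial-time algorithm for the problem would thus give $\NP \subseteq \mathsf{coRP}$, and hence $\NP=\mathsf{ZPP}$.
\end{proof}

It remains to verify the matching upper bound.

\begin{proof}[Proof of Proposition~\ref{prop:alg}]
Let $\eta$ be the least number for which the input $A$ has an $\eta$-completion with all diagonal entries at most $1$. This is the value of a semi-definite program over a bounded domain, and it can be approximated within $\eps/8$ in polynomial time. Since the diagonal of $A$ is revealed, a $\YES$ instance has $\eta=0$. If $\eta \leq \eps/2$, write such a completion as a Gram matrix of vectors of norm at most $1$. The Johnson--Lindenstrauss lemma~\cite{JL84} maps them into dimension $O(\frac{\log n}{\eps^2})$ while changing each inner product by at most $\eps/2$. For a sufficiently large $c'$, it follows that every $\NO$ instance has $\eta>\eps/2$, so the approximation separates the two cases.
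\end{proof}

Two questions remain open. The first is whether Theorem~\ref{thm:rand} holds under deterministic reductions. For this, it would suffice to construct in polynomial time a collection of $N^{O(1)}$ sets with the property in Lemma~\ref{lemma:LN}, where the exponent in the number of sets does not depend on $J$. The second is whether hardness for rank $\Omega(\log n)$ extends to every $\eps<\frac12$.

\begin{thebibliography}{99}

\bibitem{Alon03} N.~Alon. Problems and results in extremal combinatorics---I. {\em Discrete Math.}, 273:31--53, 2003.

\bibitem{AK17} N.~Alon and B.~Klartag. Optimal compression of approximate inner products and dimension reduction. In {\em FOCS}, 2017.

\bibitem{AGMR24} O.~Alrabiah, J.~Goodman, J.~Mosheiff, and J.~Ribeiro. Low-degree polynomials are good extractors. Preprint, 2024.

\bibitem{ALMSS98} S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy. Proof verification and the hardness of approximation problems. {\em J. ACM}, 45(3):501--555, 1998.

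\bibitem{CR09} E.~J. Cand\`es and B.~Recht. Exact matrix completion via convex optimization. {\em Found. Comput. Math.}, 9(6):717--772, 2009.

\bibitem{CH23} D.~Chawin and I.~Haviv. Improved NP-hardness of approximation for orthogonality dimension and minrank. arXiv:2301.00732, 2023.

\bibitem{CH25} D.~Chawin and I.~Haviv. New hardness results for low-rank matrix completion. arXiv:2506.18440, 2025.

\bibitem{DFKRS11} I.~Dinur, E.~Fischer, G.~Kindler, R.~Raz, and S.~Safra. PCP characterizations of NP: Toward a polynomially-small error-probability. {\em Comput. Complexity}, 20(3):413--504, 2011.

\bibitem{ELV13} M.~Eisenberg-Nagy, M.~Laurent, and A.~Varvitsiotis. Complexity of the positive semidefinite matrix completion problem with a rank constraint. In {\em Discrete Geometry and Optimization}. Springer, 2013.

\bibitem{FMW26} Y.~Fei, D.~Minzer, and S.~Wang. On the hardness of 4-to-1 games with perfect completeness. arXiv:2610.12378, 2026.

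\bibitem{Feige98} U.~Feige. A threshold of $\ln n$ for approximating set cover. {\em J. ACM}, 45(4):634--652, 1998.

\bibitem{GRT26} V.~Guruswami, X.~Ren, and S.~Tang. Strong inapproximability for a promise rank problem. arXiv:2605.11545, 2026.

\bibitem{HMRW14} M.~Hardt, R.~Meka, P.~Raghavendra, and B.~Weitz. Computational limits for matrix completion. In {\em COLT}, 2014.

\bibitem{Hastad01} J.~H{\aa}stad. Some optimal inapproximability results. {\em J. ACM}, 48(4):798--859, 2001.

\bibitem{ILL89} R.~Impagliazzo, L.~A. Levin, and M.~Luby. Pseudo-random generation from one-way functions. In {\em STOC}, 1989.

\bibitem{JL84} W.~B. Johnson and J.~Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. {\em Contemp. Math.}, 26:189--206, 1984.

\bibitem{LN17} K.~G. Larsen and J.~Nelson. Optimality of the Johnson--Lindenstrauss lemma. In {\em FOCS}, 2017.

\bibitem{LS09} T.~Lee and A.~Shraibman. An approximation algorithm for approximation rank. In {\em CCC}, 2009.

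\bibitem{LN97} R.~Lidl and H.~Niederreiter. {\em Finite Fields}. Cambridge University Press, second edition, 1997.

\bibitem{OpenAI26} OpenAI. Hardness of finding large independent sets in three-colorable graphs. Preprint, github.com/openai/math, 2026.

\bibitem{PT86} A.~Pajor and N.~Tomczak-Jaegermann. Subspaces of small codimension of finite-dimensional Banach spaces. {\em Proc. Amer. Math. Soc.}, 97(4):637--642, 1986.

\bibitem{Peeters96} R.~Peeters. Orthogonal representations over finite fields and the chromatic number of graphs. {\em Combinatorica}, 16(3):417--431, 1996.

\bibitem{Verbitsky96} O.~Verbitsky. Towards the parallel repetition conjecture. {\em Theoret. Comput. Sci.}, 157(2):277--282, 1996.

\bibitem{Vershynin18} R.~Vershynin. {\em High-Dimensional Probability}. Cambridge University Press, 2018.

\end{thebibliography}

\end{document}
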